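\documentclass[letterpaper,11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}[definition]{Construction}

\newcommand{\Ex}{\operatorname*{\mathbf{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Tam}{\mathsf{Tam}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\fh}{\hat{f}}
\newcommand{\Sh}{\widehat{S}}

\title{$p$-Tampering and $p$-Resetting Attacks without Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
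Mahloujifar, Diochnos and Mahmoody (ALT'18) showed how to bias any function $f\in[0,1]$ of $n$ iid blocks in polynomial time, given the chance to tamper with each block independently with probability $p$. If $f$ has mean $\mu$ and variance $\nu$, their adversary raises the mean by $\frac{p\nu}{1-p+p\mu}-\xi$, and by $\frac{p\nu}{1+p\mu}-\xi$ when it may only resample blocks. Most of their proof goes into estimating conditional expectations of $f$ and tracking the resulting errors through the attack.

In this work, we give a short proof of both bounds in which nothing is estimated. Our attacks run a sequence of iid trials, the first of which is supplied by the tampering model itself. One attack outputs the first candidate that does not fail, and the other looks at the parity of the initial run of passes. Each samples its target distribution \emph{exactly}, and a union bound makes the running time polynomial in the worst case. The new attacks also need only $O(\log(n/\xi))$ evaluations of $f$ per block, down from $\poly(n/\xi)$.
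\end{abstract}

\section{Introduction}

The study of learning from adversarially corrupted data goes back to the malicious noise model of Valiant \cite{Val85}, where every training example is handed to an adversary with independent probability $p$. Kearns and Li \cite{KL93} proved strong limits on learning in this model, using adversaries who supply wrong labels.

\paragraph{$p$-tampering attacks.} Mahloujifar and Mahmoody \cite{MM17}, extending a bitwise model of Austrin et al.~\cite{ACMPS14}, asked what such an adversary can do if its examples must lie in the support of the true distribution. These are the \emph{$p$-tampering} attacks. A \emph{$p$-resetting} adversary, considered earlier by Bentov, Gabizon and Zuckerman \cite{BGZ16}, is weaker still: all it can do with an example is keep it or have it drawn again.

\paragraph{Biasing bounded functions.} The loss of a learner on a fixed test example is a function of the training data. Attacking the learner thus amounts to increasing the mean of a bounded function $f$ of $n$ iid blocks. For $f\in[0,1]$ with mean $\mu$ and variance $\nu$, the work of \cite{MM17} achieved an increase of $\frac{p\nu}{1-p+p\mu}$ in exponential time, and a smaller one in polynomial time. The main theorem of Mahloujifar, Diochnos and Mahmoody \cite{MDM18} closes this gap up to any additive error $\xi$, and also gives an efficient resetting attack with bias $\frac{p\nu}{1+p\mu}-\xi$.

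\subsection{Our Results}

\paragraph{A short proof of the biasing theorem.} We prove both parts of the theorem of \cite{MDM18}, with the same bounds and under the same hypotheses (see Theorem~\ref{thm:main}). The proof is self-contained. It consists of a telescoping product, a few lines for each attack, and a union bound.

\paragraph{Fewer queries.} The attacks of \cite{MDM18} evaluate $f$ on the order of $(n/\xi)^2$ times, up to logarithmic factors, for each estimate they make. Ours evaluate it $O(\log(n/\xi))$ times per block. Moreover, they only need a coin that comes up heads with probability $f(z)$, so they apply directly to randomized learners (see Corollary~\ref{cor:learn}).

\subsubsection{Ideas behind the attacks and relation to earlier work}

We aim for the same output distributions as \cite{MDM18}: the original distribution reweighted by $1-p+pf$ for tampering, and by $1+pf$ for resetting. This way of obtaining bias comes from \cite{MM17,MDM18} and has its roots in the half-space sources of \cite{RVW04,DOPS04}. Lemma~\ref{lem:tilt} is their calculation, which we repeat for completeness. The difficulty is to produce these distributions online and efficiently.

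\paragraph{Our approach.} Let $\fh[x]$ be the mean of $f$ given a prefix $x$. This number is hard to compute, but it is easy to toss a coin with exactly this bias: complete $x$ at random to a full input $z$, and declare a pass with probability $f(z)$. Now consider textbook rejection sampling for the next block $d$ with weight $1-p+p\fh[x,d]$. It accepts a candidate outright with probability $1-p$, and otherwise tests it. The outright acceptance of the \emph{first} candidate is precisely the event that the adversary does not get to tamper. So the adversary only has to finish a run of the sampler that the model has already started. For resetting, we use the same trials with a different stopping rule.

\paragraph{Comparison with the proof of \cite{MDM18}.} The attacks of \cite{MDM18} reject a block with a probability that is a rational function of $\fh[x]$ and $\fh[x,d]$. To implement them, that paper estimates $\fh$ using Hoeffding's inequality. It then shows that the rejection probabilities are stable under the estimation error, deduces that the distribution of each block is stable in max divergence, and passes from max divergence to expectations. A separate max-divergence calculation handles cutting off the loop. Our attacks never use the numerical value of $\fh$, so the estimation and stability steps disappear, and the cutoff becomes a union bound. We know of no other earlier proof of the full theorem.

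\paragraph{Other related attacks.} Judging a block by one random continuation is a known idea; see \cite{HO14,ACMPS14,MM17}. The closest attack to ours is that of Mahloujifar, Mahmoody and Mohammed \cite{MMM19}, which draws candidates until one passes such a test. It works even when the tampering opportunities are correlated, and it raises the mean to nearly $\mu^{-p}\Ex[f^{1+p}]$. That guarantee is stronger than Part~1 of Theorem~\ref{thm:main} for Boolean $f$, but does not imply it for real-valued $f$.\footnote{For $p=1/2$ and $f$ uniform on $\{1/2,1\}$, it gives bias below $0.032$, while $\frac{p\nu}{1-p+p\mu}=\frac1{28}>0.035$.} It is also not a resetting attack.

\paragraph{Exact sampling from coins.} Replacing estimates by coin tosses is the theme of the literature on Bernoulli factories \cite{KO94}. Our first loop is von Neumann's rejection sampling \cite{vN51}, in a form that Dughmi et al.~\cite{DHKN17} call a Bernoulli race. Our second loop adapts the even-parity construction, which turns a $\lambda$-coin into a $\frac1{1+\lambda}$-coin; see Flajolet, Pelletier and Soria \cite[Eq.~(1.3)]{FPS11}. What we add is the observation that these two samplers, started on the model's own block and coin, are a legal tampering attack and a legal resetting attack with exactly the desired outputs.

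\section{Preliminaries}

\paragraph{Notation.} Throughout, $D$ is a distribution over strings of length at most $|D|$, and $D(d)$ is the probability of $d$. We let $S\equiv D^n$ and fix $f\colon\Supp(D)^n\to[0,1]$, with $\mu=\Ex[f(S)]$ and $\nu=\Var[f(S)]$. A \emph{$t$-coin} comes up heads with probability $t$. For a prefix $x\in\Supp(D)^i$ with $0\le i\le n$, let
\[
\fh[x]=\Ex_{y\gets D^{n-i}}[f(x,y)].
\]
Then $\fh[\emptyset]=\mu$, $\fh[z]=f(z)$ for a full input $z$, and $\fh[x]=\sum_d D(d)\,\fh[x,d]$ when $i<n$.

\begin{definition}[$p$-tampering and $p$-resetting attacks \cite{MM17,MDM18}]\label{def:model}
A \emph{$p$-tampering attack} is given by a randomized tampering algorithm, and it generates a sequence $\Sh$ of $n$ blocks one at a time. Let $x$ be the blocks generated so far. A block $d\gets D$ is drawn and a $p$-coin is tossed, independently of each other and of the past.
\begin{itemize}
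\item On tails, the next block is $d$.
\item On heads, the tampering algorithm receives $(1^n,x,d)$ and outputs the next block, which must belong to $\Supp(D)$.
\end{itemize}
The attack is \emph{$p$-resetting} if the algorithm only decides between outputting $d$ and outputting a fresh sample of $D$, drawn after the decision.
\end{definition}

\section{Simple $p$-Tampering and $p$-Resetting Attacks}

\subsection{The Statement of Results}

\begin{theorem}[Biasing attacks]\label{thm:main}
For all $D$, $n$ and $f$ as above, every constant $p\in(0,1)$, and every $\xi\in(0,1)$, the following hold.
\begin{enumerate}
\item Some $p$-tampering attack achieves $\displaystyle \Ex[f(\Sh)]\ge\mu+\frac{p\nu}{1-p+p\mu}-\xi$.
\item Some $p$-resetting attack achieves $\displaystyle \Ex[f(\Sh)]\ge\mu+\frac{p\nu}{1+p\mu}-\xi$.
\end{enumerate}
In both cases the tampering algorithm, with oracle access to $f$ and to a sampler for $D$, runs in worst-case time $\poly(|D|\cdot n/\xi)$. It makes at most $k=\lceil\log_{1/p}(2n/\xi)\rceil$ queries to $f$ per call.
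\end{theorem}

Apart from its last sentence, this is Theorem~1 of \cite{MDM18}. We prove it in Sections~\ref{sec:exact} and~\ref{sec:cut}. It has the following consequence for targeted poisoning.

\begin{corollary}[Targeted attacks on learners]\label{cor:learn}
Let $L$ be a possibly randomized learner, $(u,v)$ a test example, and $\Loss$ a loss function with values in $[0,1]$. Then Theorem~\ref{thm:main} holds for $f(z)=\Ex_{h\gets L(z)}[\Loss(h(u),v)]$, with each query to $f$ replaced by one run of $L$ and one evaluation of the loss.
\end{corollary}

\begin{proof}
The attacks below use $f$ only to toss $f(z)$-coins. Sampling $h\gets L(z)$ and then tossing a $\Loss(h(u),v)$-coin produces such a coin.
\end{proof}

\subsection{The Biasing Attacks (Exact Version)}\label{sec:exact}

We first allow loops of unbounded length, and obtain the bounds with $\xi=0$. The following lemma says what distribution each block should have.

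\begin{lemma}\label{lem:tilt}
Let $c>0$. Suppose that after every prefix $x$, the next block of $\Sh$ equals $d$ with probability proportional to $D(d)\,(c+p\fh[x,d])$. Then $\Ex[f(\Sh)]=\mu+\frac{p\nu}{c+p\mu}$.
\end{lemma}

\begin{proof}
The weights sum over $d$ to $c+p\fh[x]$. Hence, for $z=(z_1,\dots,z_n)\in\Supp(D)^n$,
\[
\Pr[\Sh=z]=\prod_{i=1}^n D(z_i)\,\frac{c+p\fh[z_1,\dots,z_i]}{c+p\fh[z_1,\dots,z_{i-1}]}
=\Pr[S=z]\cdot\frac{c+pf(z)}{c+p\mu}.
\]
Multiplying by $f(z)$ and summing gives $\Ex[f(\Sh)]=\frac{c\mu+p(\mu^2+\nu)}{c+p\mu}=\mu+\frac{p\nu}{c+p\mu}$.
\end{proof}

We need $c=1-p$ for Part~1 and $c=1$ for Part~2. Both attacks are built from one experiment.

\begin{definition}[Trials]\label{def:trial}
A \emph{trial} after a prefix $x$ draws a \emph{candidate} $d\gets D$ and tosses a $p$-coin. On tails, the trial is \emph{skipped}. On heads, it extends $(x,d)$ to a full input $z$ with fresh samples of $D$, and then \emph{passes} with probability $f(z)$ and \emph{fails} otherwise.
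\end{definition}

Given its candidate $d$, a trial is skipped with probability $1-p$ and passes with probability $p\fh[x,d]$.

Each step of Definition~\ref{def:model} begins just as a trial does, with a sample of $D$ and a $p$-coin. We take these as the candidate and the coin of trial~1. If the tampering algorithm is called, it completes trial~1 and runs trials $2,3,\dots$ after the same prefix $x$, as needed, with its own randomness. Thus, when we average over the whole step, including the model's coin, \emph{trials $1,2,3,\dots$ are iid}.

\subsubsection{The $p$-tampering attack}

\begin{construction}[$\Tam$]
Run trials until one does not fail, and output the candidate of that trial.
\end{construction}

\begin{claim}\label{clm:tam}
The attack using $\Tam$ satisfies the hypothesis of Lemma~\ref{lem:tilt} with $c=1-p$.
\end{claim}

\begin{proof}
If trial~1 is skipped, the algorithm is not called and the next block is the first candidate. So in every case, the next block is the candidate of the first trial that does not fail. Let $\varphi\le p<1$ be the probability that a trial fails. The next block equals $d$ with probability
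\[
\sum_{j\ge0}\varphi^j\cdot D(d)\,\bigl(1-p+p\fh[x,d]\bigr),
\]
and $\sum_j\varphi^j$ does not depend on $d$.
\end{proof}

\subsubsection{The $p$-resetting attack}

\begin{construction}[$\Res$]
Run trials until one does not pass, and let $N$ be the number that passed. If $N$ is odd, keep the given block, that is, the first candidate. If $N$ is even, output a fresh sample of $D$.
\end{construction}

\begin{claim}\label{clm:res}
The attack using $\Res$ satisfies the hypothesis of Lemma~\ref{lem:tilt} with $c=1$.
\end{claim}

\begin{proof}
Define $N$ for the whole step, so that $N=0$ if trial~1 is skipped. It is finite almost surely, since a trial passes with probability at most $p$. Let $\theta=\Pr[N\text{ is even}]$.

If $N$ is even, the next block is either the candidate of a skipped trial~1 or a fresh sample. Conditioned on either case it has distribution $D$, because a candidate is independent of its $p$-coin.

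If $N$ is odd, the next block is the first candidate. This happens exactly when trial~1 passes and the run of passes starting at trial~2 has even length. The latter event is independent of trial~1 and has probability $\theta$.

Adding the two contributions, the next block equals $d$ with probability
\[
\theta\cdot D(d)+D(d)\,p\fh[x,d]\cdot\theta=\theta\cdot D(d)\,\bigl(1+p\fh[x,d]\bigr).\qedhere
\]
\end{proof}

\subsection{Running the Attacks in Worst-Case Polynomial Time}\label{sec:cut}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tilt} and Claims~\ref{clm:tam} and~\ref{clm:res}, the exact attacks achieve the two bounds with $\xi=0$. Modify each algorithm so that it keeps the given block whenever it would otherwise start trial $k+1$. The modified attacks are still $p$-tampering and $p$-resetting, respectively.

Both algorithms go past a trial only if its $p$-coin is heads, so a step reaches trial $k+1$ with probability at most $p^k$. Run on the same randomness, the exact and modified attacks therefore produce the same $\Sh$ except with probability $np^k\le\xi/2$. As $f\in[0,1]$, the mean drops by at most $\xi/2$.

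A call now makes at most $k$ queries to $f$, draws at most $kn$ samples of $D$, and tosses at most $2k$ coins. To implement these coins with fair bits, round their probabilities to $m=\lceil\log_2(4kn/\xi)\rceil$ binary digits. By another union bound, this lowers the mean by at most $2kn\cdot2^{-m}\le\xi/2$. Since $p$ is a constant, $k$ and $m$ are $O(\log(2n/\xi))$, and the running time is $\poly(|D|\cdot n/\xi)$.
\end{proof}

\section{Open Questions}

\paragraph{Constantly many queries in the worst case.} A call to either exact algorithm makes at most $\sum_{j\ge0}p^j=1/(1-p)$ queries to $f$ in expectation, but has no worst-case limit. Can the bounds of Theorem~\ref{thm:main} be attained with $\xi=0$ and a worst-case number of queries per block that depends only on $p$?

\paragraph{Resetting after a single trial.} The most natural resetting attack keeps the given block if trial~1 passes, and resets it if trial~1 fails. Its output is in general not the distribution of Lemma~\ref{lem:tilt}, so our proof does not apply to it. Does it nevertheless achieve bias $\frac{p\nu}{1+p\mu}$?

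\end{document}
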